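# Largest domains of practical stability for continuous, gain-limited perception feedback on quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what fraction of initial attitudes a quadrotor controller must give up if practical stability is to hold uniformly over bounded perturbations. The controllers are continuous and possibly dynamic, with bounded thrust and with gain at most $K$ from the vector measurements to the torque. Let $\delta=\nu+\bar\tau/K$, where $\nu$ bounds the vector noise and $\bar\tau$ the torque disturbance, and allow a force disturbance of a sufficient multiple of $\delta$. Let $W$ be the weighted reference-vector matrix, with eigenvalues $w_1\ge w_2\ge w_3>0$. If $W=I_3$ and $\delta<1$, the least lost fraction is exactly $(\arcsin\delta+\delta)/\pi$, and the usual alignment feedback approaches it. For general $W$ it is asymptotic, as $\delta\to0$, to $2\delta/\pi$ times the mean of $\|W^{-1/2}u\|$ over unit vectors $u$. If the heading is left free and the desired position is constant, it falls asymptotically to $\delta^2/(4\sqrt{w_1w_2})$. The matching controllers use a calibrated gyro and heavy damping.

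## 1 Introduction

Quadrotors are usually controlled by an outer loop that selects a thrust vector and an inner loop that turns the airframe toward it (Lee et al., 2010). The inner loop can be driven by alignment errors between measured and desired directions, with no attitude observer (Tayebi et al., 2013). Espíndola and Tang (2025) use such perception feedback for position tracking, and state almost global practical stability under force and torque disturbances. Their analysis removes only arbitrarily small sets around three half-turns, but does not show that the remaining set is invariant. This raises the question of how large the domain can be, and whether another feedback of the same gain would do better.

The available answers are qualitative. Continuous feedback cannot stabilize an attitude globally (Bhat and Bernstein, 2000), and the set to be removed has nontrivial topology (Baryshnikov, 2023). For each fixed small disturbance the exceptional set can have measure zero (Angeli and Praly, 2011), but it moves with the disturbance. Closest to this work, Sanfelice et al. (2006) and Mayhew et al. (2011) showed that small noise can hold solutions near the boundary between two basins. This motivates hybrid control, recently developed for saturated position and heading tracking by Martins et al. (2026). None of these works determines the least measure that a continuous controller must lose.

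That measure is the subject of this paper. Under the assumptions of Sections 2 and 3, the main results are: (1) an exact formula for balanced sensors, which shows that no admissible controller improves on heavily damped alignment feedback; (2) the sharp leading term for any sensor geometry; and (3) the sharp leading term, now of second order, when a fixed position is held with free heading.

The lower bounds use two perturbed flights that share their position and rate histories but keep a constant attitude offset. The geometric tools are known. One is the spherical isoperimetric inequality. Another is averaging over great circles, which Ambrozio and Montezuma (2018) used to find the least-area projective planes for homogeneous metrics on $\mathbb{RP}^3$. The tube estimate behind (3) is an asymptotic, anisotropic relative of the waist inequality of Gromov (2003), and is proved directly.

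Sections 2 and 3 fix the model and the problem. Section 4 proves the lower bounds. Section 5 builds matching controllers and states the main theorem. Section 6 gives a numerical example and Section 7 concludes. One technical lemma is proved in the appendix.

## 2 Preliminaries

### 2.1 Notation

Vectors carry the Euclidean norm, matrices the induced norm, and $u^\wedge v=u\times v$. A rotation $Q\in SO(3)$ has angle $\theta(Q)\in[0,\pi]$, axis $u\in\mathcal S^2$, and unit quaternions $\pm q$, where $q=(q_0,\vec q)=(\cos\frac\theta2,\,u\sin\frac\theta2)\in\mathcal S^3$.

The Haar probability measure on $SO(3)$ is $\mathbb P$. It is the image of the normalized volume of $\mathcal S^3$, whose total volume is $2\pi^2$. Under $\mathbb P$, the axis is uniform and the angle is independent of it, with density $(1-\cos\theta)/\pi$. Hence
$$\mathbb P(\theta>\pi-\beta)=\frac{\beta+\sin\beta}{\pi}.\tag{1}$$
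The mean over $u\in\mathcal S^2$ is $\mathbb E_u$. The gradient of a function $B$ on $SO(3)$ is defined by $\frac{d}{dt}B(Qe^{t\eta^\wedge})|_{t=0}=\eta^T\nabla B(Q)$. The symbol $\asymp$ means equality up to positive constant factors.

### 2.2 Quadrotor model

The vehicle, of mass $m$ and inertia $M=M^T>0$, obeys
$$\dot x=v,\qquad m\dot v=-mge_z+fRe_z+f_d,\qquad \dot R=R\omega^\wedge,\qquad M\dot\omega=(M\omega)^\wedge\omega+\tau+\tau_d .\tag{2}$$
The inputs are the thrust $f$ and the torque $\tau$. The disturbances are $f_d$ and $\tau_d$.

### 2.3 Measurements

Fix unit reference vectors $r_1,\dots,r_n$ and weights $k_i>0$. For a $3\times3$ matrix $Q$ and $y\in(\mathbb R^3)^n$, put
$$Y(Q)=(Q^Tr_1,\dots,Q^Tr_n),\qquad \|y\|_k^2=\sum_ik_i\|y_i\|^2,\qquad W=-\sum_ik_i(r_i^\wedge)^2 .$$
The controller receives $x$, $v$, the gyro rate $\omega_g=\omega+b$ with constant bias $b$, and the vector measurements $y=Y(R)+\Delta y$.

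- **Assumption A1:** Two of the $r_i$ are linearly independent, so the eigenvalues of $W$ satisfy $w_1\ge w_2\ge w_3>0$.
- **Assumption A2:** A *perturbation* is any Borel signal $(\Delta y,\tau_d,f_d)$ with $\|\Delta y\|_k\le\nu$, $\|\tau_d\|\le\bar\tau$ and $\|f_d\|\le\bar f$ at all times.

The sensors are *balanced* if $W=wI_3$, as for three orthogonal vectors of equal weight.

If a rotation $S$ has quaternion $s$, then $\|S^Tr-r\|=2\|\vec s\times r\|$. Thus, for every $R\in SO(3)$,
$$|S|_W:=\|Y(SR)-Y(R)\|_k=2\|W^{1/2}\vec s\|,\qquad \|S-I_3\|=2\|\vec s\|\le\frac{|S|_W}{\sqrt{w_3}}.\tag{3}$$
The scalar alignment error of Espíndola and Tang (2025) is $\frac12|RR_d^T|_W^2$.

The map $Y$ embeds $SO(3)$ in $(\mathbb R^3)^n$. In the induced *sensor metric*, a velocity $\dot Q=\zeta^\wedge Q$ has length $\|W^{1/2}\zeta\|$. The same name is used for its lift to $\mathcal S^3$. Finally, let
$$\kappa=\frac2\pi\,\mathbb E_u\|W^{-1/2}u\| .$$

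## 3 Control problem statement

Let $x_d(t)$ and $\psi_d(t)$ be smooth desired position and yaw trajectories. Put $\tilde x=x-x_d$, $\tilde v=v-\dot x_d$ and $a=ge_z+\ddot x_d$.

- **Assumption A3:** The signals $\dot a,\ddot a,\dot\psi_d,\ddot\psi_d$ are bounded, $|\ddot x_{d,z}|\le\mu_d<g$, and $m\sup\|a\|<f_{\max}$.

For $T\in\mathbb R^3$ with $e_z^TT>0$, let $\mathcal R(T,\psi)$ be the rotation whose third column is $T/\|T\|$ and whose second column is the unit vector along $T\times[\cos\psi,\sin\psi,0]^T$ (Lee et al., 2010). The nominal attitude is $R_*=\mathcal R(a,\psi_d)$.

A controller is a finite-dimensional system
$$\dot\chi=\mathcal F(t,\chi,x,v,\omega_g,y),\qquad (f,\tau)=\mathcal H(t,\chi,x,v,\omega_g,y).$$
Here $\mathcal F$ and $\mathcal H$ are continuous, and locally Lipschitz in the other variables locally uniformly in $t$. The state $\chi(0)$ is a continuous function of the initial measurements. Given $K>0$ and $K_0\ge0$, the controller is *admissible* if the following hold.

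- **(C1)** There is no finite escape time, either for the controller driven by a locally bounded Borel measurement record or for the perturbed closed loop.
- **(C2)** $0\le f\le f_{\max}$.
- **(C3)** Two records that differ only in their vector measurements $y,y'$ produce outputs with
$$\|\tau(t)-\tau'(t)\|\le K\sup_{[0,t]}\|y-y'\|_k,\qquad |f(t)-f'(t)|\le K_0\sup_{[0,t]}\|y-y'\|_k .$$

The order of the controller and its gains on $x$, $v$ and $\omega_g$ are unrestricted. Set
$$\delta=\nu+\bar\tau/K>0 .$$

- **Assumption A4:** $\bar f=\lambda\delta$ for a constant $\lambda\ge\lambda_0:=f_{\max}/\sqrt{w_3}+K_0$.

Fix any $x(0)$, $v(0)$, $\omega(0)$ and $b$. For a time $t_1$, define two sets of initial attitudes:
$$\begin{aligned}\mathcal D_{\rm att}(t_1)&=\{R(0):\ \theta(RR_*^T)\le\tfrac\pi2\text{ for all }t\ge t_1\text{ and all perturbations}\},\\ \mathcal D_{\rm ax}(t_1)&=\{R(0):\ e_z^TRe_z\ge-\tfrac12\text{ for all }t\ge t_1\text{ and all perturbations}\}.\end{aligned}$$
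Both are closed and increase with $t_1$. Their unions over $t_1$ are $\mathcal D_{\rm att}$ and $\mathcal D_{\rm ax}$. The problem is to find the *attitude loss* and the *thrust-axis loss*
$$L_{\rm att}=\inf\big(1-\mathbb P(\mathcal D_{\rm att})\big),\qquad L_{\rm ax}=\inf\big(1-\mathbb P(\mathcal D_{\rm ax})\big),$$
where the infima run over admissible controllers. In limits $\delta\to0$, only $\nu$, $\bar\tau$ and $\bar f$ vary.

**Remark 1 (Practical stability).** These requirements are weak, which strengthens the lower bounds. Consider an error estimate made of a decaying term and a residual, valid for all perturbations, as in Lemma 2 of Espíndola and Tang (2025). It places $R(0)$ in $\mathcal D_{\rm att}$ whenever the residual error from $R_*$ is below $90^\circ$.

Position control alone leads to $\mathcal D_{\rm ax}$. Suppose that after a fixed time, for all perturbations, $\|\omega\|\le\bar\omega$ and $\|\tilde x\|\le\rho<(g-\mu_d)/(16\bar\omega^2)$. If $e_z^TRe_z<-\frac12$ at a late time $t$, then $\ddot{\tilde x}_z\le-(g-\mu_d)$ within $1/(2\bar\omega)$ of $t$. The second difference of $\tilde x_z$ with that step is at most $-(g-\mu_d)/(4\bar\omega^2)<-4\rho$, which is impossible. Hence $R(0)\in\mathcal D_{\rm ax}$.

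## 4 Lower bounds

### 4.1 Flights with a constant attitude offset

**Lemma 1 (Twin flights).** *Fix an admissible controller and $S\in SO(3)$.*

*(i) If $|S|_W\le\delta$ and $(x,v,R,\omega)$ is an unperturbed solution, then $(x,v,SR,\omega)$ is a solution under some perturbation.*

*(ii) If $|S|_W\le2\delta$, then from every $R(0)$ there is a perturbed solution $(x,v,R,\omega)$ such that $(x,v,SR,\omega)$ is also a perturbed solution.*

*Proof.* Put $H=I_3$ in case (i) and $H=(I_3+S)/2$ in case (ii). By (3) and the linearity of $Y$, both $P=I_3$ and $P=S$ satisfy
$$\|Y(PR)-Y(HR)\|_k\le\delta\quad\text{for all }R\in SO(3),\qquad \|P-H\|\le\delta/\sqrt{w_3}.$$
Consider an auxiliary unperturbed loop in which the controller reads $Y(HR)$ and the thrust term in (2) is $fHRe_z$. Let $(x,v,R,\omega)$ be its maximal solution, with inputs $f,\tau$.

For either $P$, choose the noise
$$\Delta y=\frac\nu\delta\big(Y(HR)-Y(PR)\big).$$
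Its norm is at most $\nu$. The record $y'=Y(PR)+\Delta y$ is within $\delta-\nu=\bar\tau/K$ of $Y(HR)$. Feed $(x,v,\omega_g,y')$ to a second copy of the controller, call its outputs $f',\tau'$, and set
$$\tau_d=\tau-\tau',\qquad f_d=fHRe_z-f'PRe_z .$$
By (C2) and (C3), $\|\tau_d\|\le\bar\tau$ and $\|f_d\|\le f_{\max}\delta/\sqrt{w_3}+K_0\delta\le\bar f$. Substitution shows that $(x,v,PR,\omega)$, with the second copy, solves the true closed loop under this perturbation.

Suppose the auxiliary solution ends at a finite time. Extend the perturbation by zero. Then (C1) bounds $(x,v,\omega)$ up to that time, and hence also the auxiliary controller state. This contradicts maximality, so all these solutions exist for $t\ge0$. ∎

### 4.2 Attitude loss

The Lévy–Schmidt inequality is used in the following form (see Figiel et al., 1977). If a nonempty closed set $A\subset\mathcal S^3$ and a cap have equal volume, then for every $r>0$ the closed $r$-neighborhood of $A$ has at least the volume of that of the cap.

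**Proposition 1 (Lower bound on the attitude loss).** *If $\delta<\sqrt{w_3}$, then*
$$L_{\rm att}\ge\frac{\kappa\delta}{1+\kappa\delta}.$$
*If moreover $W=wI_3$, then $L_{\rm att}\ge(\beta+\sin\beta)/\pi$ with $\beta=\arcsin(\delta/\sqrt w)$.*

*Proof.* Fix a controller and $t_1$. It suffices to bound $L=1-\mathbb P(\mathcal D_{\rm att}(t_1))$.

*Splitting the lifted domain.* Lift $R_*$ to a continuous quaternion $q_*(t)$. Let $q$ lie over $\mathcal D_{\rm att}(t_1)$, and lift a perturbed solution to $q(t)$ with $q(0)=q$. Then
$$|\langle q(t_1),q_*(t_1)\rangle|\ge1/\sqrt2 .$$
Multiplying the perturbation by a factor in $[0,1]$ gives another perturbation and changes $q(t_1)$ continuously. So the sign of this inner product depends only on $q$. Let $A$ be the closed set on which it is positive. The lift of $\mathcal D_{\rm att}(t_1)$ is the disjoint union of $A$ and $-A$. Assume $A\ne\emptyset$, since otherwise $L=1$.

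*Separation.* For every unit quaternion $s$,
$$q\in A,\quad s_0>0,\quad\|W^{1/2}\vec s\|\le\delta\quad\Longrightarrow\quad sq\notin-A.\tag{4}$$
Indeed, Lemma 1(ii) gives perturbed solutions with lifts $q(t)$ and $sq(t)$, whose inner product is always $s_0>0$. If $sq\in-A$, then at time $t_1$ they lie within spherical distance $\pi/4$ of $q_*$ and $-q_*$, respectively. Their inner product is then at most zero, a contradiction.

*Balanced sensors.* By (4), the spherical distance from $A$ to $-A$ exceeds $\beta$. The closed $\beta/2$-neighborhood of $A$ is therefore disjoint from its negative and fills at most half of $\mathcal S^3$. By the Lévy–Schmidt inequality, $A$ has at most the volume of a cap of radius $(\pi-\beta)/2$. Such a cap centered at $1$ represents the rotations with $\theta\le\pi-\beta$. Now apply (1).

*General sensors.* Let $d_W$ be the sensor distance on $\mathcal S^3$. Along a path $s(t)q$ of length less than $2\delta$ with $s(0)=1$, (3) gives $\|W^{1/2}\vec s\|<\delta<\sqrt{w_3}$. So $s_0$ stays positive, and (4) yields $d_W(A,-A)\ge2\delta$. Define
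$$\phi=\big(\delta-d_W(\cdot,A)\big)_+-\big(\delta-d_W(\cdot,-A)\big)_+ .$$
This function is odd and equals $\pm\delta$ on $\pm A$. Its two terms are 1-Lipschitz and are never both positive.

Define $\nabla^L\phi$ almost everywhere by $\frac d{dt}\phi(e^{t\zeta/2}q)|_{t=0}=\zeta^T\nabla^L\phi(q)$. Then $\|W^{-1/2}\nabla^L\phi\|\le1$, and $\nabla^L\phi=0$ almost everywhere on $\pm A$. Integrate against normalized volume and use $\mathbb E_u|u^T\zeta|=\|\zeta\|/2$ to get
$$L\ge\int\|W^{-1/2}\nabla^L\phi\|=2\,\mathbb E_u\int\big|(W^{-1/2}u)^T\nabla^L\phi\big| .\tag{5}$$
For a unit vector $\zeta$, the flow $q\mapsto e^{t\zeta/2}q$ preserves volume and carries $q$ to $-q$ in time $2\pi$. Hence
$$\int|\zeta^T\nabla^L\phi|\ge\frac1{2\pi}\int|\phi(q)-\phi(-q)|\ge\frac{\delta(1-L)}\pi .$$
Inserting this in (5) gives $L\ge\kappa\delta(1-L)$. ∎

### 4.3 Thrust-axis loss

**Proposition 2 (Lower bound on the thrust-axis loss).** *As $\delta\to0$,*
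$$L_{\rm ax}\ge\big(1-O(\sqrt\delta)\big)\frac{\delta^2}{4\sqrt{w_1w_2}},$$
*where the implied constant depends only on $W$.*

*Proof.* Fix a controller and $t_1$, and let $\delta<\sqrt{w_3}/4$.

*A loop of overturned flights.* The unperturbed map $R(0)\mapsto R(t_1)e_z$ is homotopic, through time, to $Q\mapsto Qe_z$. Approximate it within $1/8$ by a smooth map to $\mathcal S^2$, and take a regular value within $1/8$ of $-e_z$. Regular fibers of homotopic maps are cobordant (Milnor, 1965, §7), hence homologous modulo 2. A fiber of $Q\mapsto Qe_z$ is a full turn about one axis, which generates $H_1(SO(3);\mathbb Z_2)$. So the chosen fiber contains a noncontractible loop.

For $R(0)$ on this loop, $e_z^TR(t_1)e_z\le-3/4$. If $|S|_W\le\delta$, then $e_z^TSR(t_1)e_z<-1/2$ by (3). Lemma 1(i) therefore gives $SR(0)\notin\mathcal D_{\rm ax}(t_1)$.

*Removing overlaps.* Lift the loop to a path $\gamma$ in $\mathcal S^3$ with antipodal endpoints. The set
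$$E=\{s\in\mathcal S^3:\ s_0>0,\ 2\|W^{1/2}\vec s\|<\delta\}$$
lies in a cap of radius $\varrho=O(\delta)$ about $1$. Choose a shortest parameter interval $[l_0,l_1]$ such that $\gamma(l_0)$ and $-\gamma(l_1)$ are within spherical distance $2\varrho$. By minimality, the open set
$$U=\bigcup_{l_0<l<l_1}E\,\gamma(l)$$
is disjoint from $-U$. It lies over the complement of $\mathcal D_{\rm ax}(t_1)$, so that complement has measure at least $\operatorname{vol}(U)/\pi^2$.

*Slicing.* For small $\delta$ and $r\in[\sqrt\delta,\pi-\sqrt\delta]$, the sphere of radius $r$ about $\gamma(l_0)$ contains some $\gamma(l)$ with $l_0<l<l_1$. In the chart $s\gamma(l)\mapsto\vec s$, the set $E\gamma(l)$ is an ellipsoid with semiaxes $\delta/(2\sqrt{w_i})$. Near it the sphere has the equation
$$e^T\vec s=(1-s_0)\cot r=O(\delta^{3/2})$$
for some unit vector $e$. So the part of the sphere inside the ellipsoid projects onto a subset of $e^\perp$ that contains the central section scaled by $1-O(\sqrt\delta)$.

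Every central section has area at least $\pi\delta^2/(4\sqrt{w_1w_2})$. Neither the chart nor the projection increases area. Integrating over $r$ gives
$$\operatorname{vol}(U)\ge\big(1-O(\sqrt\delta)\big)\frac{\pi^2\delta^2}{4\sqrt{w_1w_2}} .$$
The bound does not depend on $t_1$, which proves the claim. ∎

## 5 Tracking controller design

In this section the gyro is calibrated, so $\omega=\omega_g-b$ is available. The lower bounds above hold even when $b$ is known.

### 5.1 Position controller design

The outer loop uses the nested saturations of Teel (1992) behind a filter. The filter is absorbed by a change of variables, as also done by Martins et al. (2026). Let $\operatorname{sat}$ clip each component to $[-1,1]$. For $\alpha>0$ and $0<k_x\le1$, set
$$\begin{gathered}f=\|T\|,\qquad T=m(a+\alpha\vartheta_1),\qquad \dot\vartheta_1=k_x(\vartheta_2-\vartheta_1),\qquad\dot\vartheta_2=k_x(\vartheta_3-\vartheta_2),\\ \vartheta_3=-\operatorname{sat}\big(\zeta_2+\tfrac14\operatorname{sat}\zeta_1\big),\quad \zeta_1=\frac{k_x^2\tilde x+3k_x\tilde v}\alpha+2\vartheta_1+\vartheta_2,\quad\zeta_2=\frac{k_x\tilde v}\alpha+\vartheta_1+\vartheta_2,\end{gathered}\tag{6}$$
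with $\vartheta_1(0)=\vartheta_2(0)=0$. Each $\vartheta_i$ stays in $[-1,1]^3$, so
$$\|T/m-a\|\le2\alpha,\qquad\|\dot T/m-\dot a\|\le4k_x\alpha.\tag{7}$$
For small $\alpha$, A3 gives $f\le f_{\max}$ and a positive lower bound on $e_z^TT$. Both $\dot T$ and $\ddot T$ are known without differentiating any measurement. Write $n_c=T/\|T\|$.

**Lemma 2 (Position loop).** *Let $D=(f(Re_z-n_c)+f_d)/m$. If $\|D\|\le\alpha/24$ for $t\ge t_1$, then $\|\tilde x\|\le10\alpha/k_x^2$ and $\|\tilde v\|\le5\alpha/k_x$ after a time that is uniform over all such solutions.*

*Proof.* Since $D$ is always bounded, the state at $t_1$ is uniformly bounded. From $\dot{\tilde v}=\alpha\vartheta_1+D$ one gets, in the time $k_xt$,
$$\zeta_2'=\vartheta_3+D/\alpha,\qquad\zeta_1'=\zeta_2+\vartheta_3+3D/\alpha .$$
Argue componentwise. While $|\zeta_2|\ge\frac12$, it decreases at rate at least $\frac14-\frac1{24}$. Afterwards the outer saturation is inactive, so $\zeta_1'=-\frac14\operatorname{sat}\zeta_1+3D/\alpha$. Then $|\zeta_1|$ decreases at rate at least $\frac18$ while $|\zeta_1|\ge1$. The bounds follow from
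$$k_x^2\tilde x/\alpha=\zeta_1-3\zeta_2+\vartheta_1+2\vartheta_2,\qquad k_x\tilde v/\alpha=\zeta_2-\vartheta_1-\vartheta_2 .\qquad∎$$

### 5.2 Attitude controller design

*Attitude tracking controller.* Let $R_c$ be a commanded attitude that is computed without $y$ and has bounded body rate $\omega_c$. Fix a smooth function $j$ with $j(0)=0$, $j'(0)=1$ and $j(t)=0$ for $t\ge1$. Put
$$R_d=R_c\exp\big(j(t)(\omega(0)-\omega_c(0))^\wedge\big),$$
and let $\omega_d$ be its body rate. Then $R_d=R_c$ for $t\ge1$, and $\tilde\omega=\omega-\omega_d$ starts at zero. With $\tilde R=RR_d^T$ and a damping gain $c>0$, the torque is
$$\tau=M\dot\omega_d-(M\omega)^\wedge\omega-c\tilde\omega-KR_d^TF(R_dy,\eta),\qquad\eta=\frac cKR_d\tilde\omega .\tag{8}$$
Here $R_d$ acts on each vector of $y$, so $R_dY(R)=Y(\tilde R)$.

The function $F$ is locally Lipschitz, is 1-Lipschitz in its first argument, and satisfies
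$$F(Y(Q),\eta)=\Phi(Q)+(\Gamma(Q)-I_3)\Pi(\eta),\qquad Q\in SO(3).\tag{9}$$
Here $\|\Phi\|\le\bar\Phi$, the matrix $\Gamma=\Gamma^T\ge I_3$ is smooth, and $\Pi$ is the projection onto the ball of radius
$$\bar\eta=(\bar\Phi+\delta)\sqrt{\lambda_{\max}(M)/\lambda_{\min}(M)} .$$
The functions $F$ and $\Phi$, and $B$ below, may also depend on $n_c$. The derivative in $(Q,n_c)$ is written $\partial$.

The measurements $y$ enter only through $F$, so (C3) holds. The closed-loop equation for $\tilde\omega$ is linear with bounded forcing. Thus (6) and (8) form an admissible controller for small $\alpha$.

**Lemma 3 (Damped attitude loop).** *Let $B:SO(3)\to[-\infty,\infty]$ be continuous, and smooth near the band $b_0\le B\le b_1$. Put $G=\Gamma^{-1}\nabla B$, and suppose that on the band*
$$G^T\Phi\ge\Big(\delta+\frac{\bar\eta}{C_1}\Big)\|G\|,\qquad\frac1{C_1}\le\|G\|\le\frac{C_1}{\bar\eta},\qquad\|\partial B\|+\bar\eta\|\partial G\|\le C_1\|G\|.\tag{10}$$
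*Let $0<\epsilon<b_1-b_0$. Let $c$ be large enough in terms of $C_1$, $\epsilon$, $K$, $M$ and $\sup\|\omega_d\|$. If $B$ depends on $n_c$, assume also $\|\dot n_c\|\le\bar\eta/c^2$. Then every perturbed solution with $B(\tilde R)\le b_1-\epsilon$ at $t=0$ satisfies $B(\tilde R)\le b_0+\epsilon$ after a uniform time.*

*Proof.* By (2), (8) and the Lipschitz bound on $F$,
$$\dot{\tilde R}=\frac Kc\tilde R\eta^\wedge,\qquad R_dM\dot{\tilde\omega}=K\big(-\eta-(\Gamma-I_3)\Pi(\eta)-\Phi+e\big),\qquad\|e\|\le\nu+\frac{\bar\tau}K=\delta .$$
So $\tilde\omega^TM\tilde\omega$ decreases whenever $\|\eta\|>\bar\Phi+\delta$. Since it starts at zero, $\|\eta\|\le\bar\eta$ and $\Pi(\eta)=\eta$ at all times.

Put $h=R_dM\tilde\omega/c$. Then $\|h\|=O(\bar\eta/c^2)$ and
$$\dot h=\frac Kc(-\Gamma\eta-\Phi+e)+(R_d\omega_d)\times h .$$
On the band let $V=B+G^Th$. By (10), $|V-B|=O(c^{-2})\le\epsilon/3$. In $\dot V$ the term $\frac Kc\eta^T\nabla B$ cancels $-\frac KcG^T\Gamma\eta$. This leaves
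$$\dot V=\frac KcG^T(e-\Phi)+G^T\big((R_d\omega_d)\times h\big)+\dot G^Th+\frac{\partial B}{\partial n_c}\dot n_c .$$
By (10), the first term is at most $-K\bar\eta\|G\|/(cC_1)$, and each other term is $O(\bar\eta\|G\|/c^2)$. For large $c$, therefore, $\dot V\le-K\bar\eta/(2cC_1^2)$.

Every stay in the band thus has bounded duration, and $B$ rises by at most $2\epsilon/3$ during it. So the solution never reaches $B=b_1$, reaches $B\le b_0$ in bounded time, and afterwards stays below $b_0+\epsilon$. ∎

*Transverse coordinates.* For general sensors, the feedback must have nearly full gain across a *wall* $\mathcal W$ and lead all other attitudes to a *target* $\mathcal T$. Two choices are needed. Each is described by a function $p$ with $\mathcal W=\{p=0\}$.

- **Chart (a).** The target is $\{I_3\}$ and the wall is the set of half-turns. Take $\Gamma=I_3$ and, up to an irrelevant sign,
$$p=\frac{2q_0}{\|W^{-1/2}\vec q\|}.$$
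- **Chart (b).** Let $\xi$ be a unit eigenvector of $W$ for $w_3$ with $e_z^T\xi\le0$, and let $\|n_c-e_z\|\le1$. The target is $\{Qe_z=n_c\}$ and the wall is $\{Qe_z=\xi\}$. With $\Sigma$ the stereographic projection from $n_c$, take
$$p=W^{1/2}\xi^\wedge(d\Sigma_\xi)^{-1}\big(\Sigma(Qe_z)-\Sigma(\xi)\big)\in\xi^\perp,\qquad\Gamma=Q^T(W/w_3)^{1/2}Q .$$

In both cases set $\bar\Phi=2\delta$ and
$$B=-\log\|p\|,\qquad\Phi=\varphi(\|p\|)\frac G{\|G\|},\qquad\varphi(r)=\min\Big\{(1-\epsilon)r,\ 2\delta,\ \frac1{Nr}\Big\},\tag{11}$$
with $\Phi=0$ on $\mathcal W\cup\mathcal T$.

**Lemma 4 (Feedback of unit gain).** *There is $N$, depending only on $W$, such that the following hold in both charts for each $\epsilon\in(0,\frac13]$ and all sufficiently small $\delta$.*

*(i) $\|p\|\asymp\operatorname{dist}(Q,\mathcal W)/\operatorname{dist}(Q,\mathcal T)$, with constants depending only on $W$.*

*(ii) A function $F$ with the properties required in (9) exists.*

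*(iii) Condition (10) holds on the band $(1+3\epsilon)\delta\le\|p\|\le1/(2N\delta)$, with $C_1$ independent of $\delta$.*

*(iv) $\mathbb P(\|p\|<r)\le\kappa r$ in chart (a), and $\mathbb P(\|p\|<r)=(1+O(r))\,r^2/(4\sqrt{w_1w_2})$ in chart (b).*

The proof is in the appendix.

### 5.3 Main result

**Theorem 1 (Largest domains of practical stability).** *Assume A1–A4.*

*(i) If $W=wI_3$ and $\delta<\sqrt w$, then*
$$L_{\rm att}=\frac1\pi\Big(\arcsin\frac\delta{\sqrt w}+\frac\delta{\sqrt w}\Big).$$
*The infimum is approached as $c\to\infty$ by (8) with last term $-Kz/\sqrt w$, where $z=\sum_ik_i\,y_i\times R_d^Tr_i$ is the vector alignment error.*

*(ii) For every $W$, $L_{\rm att}=(1+o(1))\,\kappa\delta$ as $\delta\to0$.*

*(iii) For every $W$ and constant $x_d$, $L_{\rm ax}=(1+o(1))\,\delta^2/(4\sqrt{w_1w_2})$ as $\delta\to0$.*

*(iv) For each $\epsilon'>0$ there is $C$ such that, for all small $\delta$, the following holds in each of the three cases. Some admissible controller achieves $\|\tilde x\|,\|\tilde v\|\le C\delta$ after a uniform time, for all perturbations, from all initial attitudes outside a set of measure at most $1+\epsilon'$ times the loss. It also achieves $\theta(RR_*^T)\le C\delta$ in (i) and (ii), and $\|Re_z-e_z\|\le C\delta$ in (iii).*

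*Proof.* The lower bounds are Propositions 1 and 2. In the designs below $R_d(0)$ does not depend on $R(0)$, so the map $R(0)\mapsto\tilde R(0)$ preserves $\mathbb P$.

*Balanced sensors.* Take $\Gamma=I_3$ and $F(y)=w^{-1/2}\sum_ik_i\,y_i\times r_i$, so that $R_d^TF(R_dy)=z/\sqrt w$. This $F$ is 1-Lipschitz, because
$$\zeta^T\sum_ik_i\,y_i\times r_i=\sum_ik_i\,y_i^T(r_i\times\zeta)\le\|y\|_k\sqrt{\zeta^TW\zeta}.$$
Balance gives $\sum_ik_ir_ir_i^T=\frac w2I_3$. Hence $\Phi(Q)^\wedge=\frac{\sqrt w}2(Q-Q^T)$, that is, $\Phi=\sqrt w\,u\sin\theta$.

Let $\beta=\arcsin(\delta/\sqrt w)$ and $B=\theta$, so $G=u$. For small $\epsilon$, the band $\beta+\epsilon\le\theta\le\pi-\beta-\epsilon$ is compact and $G^T\Phi>\delta$ on it. So (10) holds for some $C_1$. By Lemma 3, for large $c$ every solution with $\theta(\tilde R(0))\le\pi-\beta-2\epsilon$ ends in $\theta(\tilde R)\le\beta+2\epsilon<\pi/2$. Choose $R_c=R_*$ and $f=m\|a\|$, let $\epsilon\to0$, and use (1). This proves (i).

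*General sensors.* Use (11). By Lemmas 3 and 4, there is $c$ independent of $\delta$ such that every solution starting in
$$\|p\|\ge e^\epsilon(1+3\epsilon)\delta\tag{12}$$
ends in $\|p\|\ge e^{-\epsilon}/(2N\delta)$. In chart (b) this is subject to $\|\dot n_c\|\le\bar\eta/c^2$, which is arranged below. By Lemma 4(i), the final error satisfies $\theta(\tilde R)\le C_0\delta$ in chart (a) and $\|\tilde Re_z-n_c\|\le C_0\delta$ in chart (b), with $C_0$ depending only on $W$. The first bound also holds for the balanced design when $\epsilon\le\beta/2$.

*Closing the position loop.* Use (6) with
$$\alpha=24(f_{\max}C_0+\lambda)\delta/m .$$
For the balanced design and chart (a), take $R_c=\mathcal R(T,\psi_d)$ and $k_x=1$. By A3 and (7), $\sup\|\omega_d\|$ is bounded independently of small $\delta$, and $R_c=R_*+O(\delta)$.

For chart (b), take $R_c=I_3$. Here $a=ge_z$, so (7) gives $n_c=e_z+O(\delta)$ and $\|\dot n_c\|=O(k_x\delta)$. Since $\bar\eta\ge3\delta$, a small $k_x$ independent of $\delta$ ensures $\|\dot n_c\|\le\bar\eta/c^2$.

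In every case $\|Re_z-n_c\|\le C_0\delta$ after a uniform time. Then $\|D\|\le\alpha/24$, and Lemma 2 gives the error bounds in (iv). For small $\delta$, the initial attitudes (12) therefore belong to $\mathcal D_{\rm att}$ in chart (a) and to $\mathcal D_{\rm ax}$ in chart (b). Lemma 4(iv) bounds the measure of their complement. Since $\epsilon$ is arbitrary, (ii), (iii) and (iv) follow. ∎

**Remark 2 (No almost global domain).** Shrinking $\nu$ and $\bar\tau$ only enlarges the domains. Without A4, the lower bounds therefore hold with $\delta$ replaced by any smaller positive number not exceeding $\bar f/\lambda_0$. In particular, any positive bounds on the force and torque disturbances exclude a set of positive measure, even with exact sensors. For an admissible controller, no estimate that is uniform over disturbances and has residual below $90^\circ$ holds almost globally.

**Remark 3 (Role of the assumptions).** Condition (C3) is used only on the records built in Lemma 1. When $\bar\tau=0$ those records coincide. Hence the lower bounds hold with $\delta=\nu$ and $\lambda_0=f_{\max}/\sqrt{w_3}$ for every controller satisfying (C1) and (C2), including those with integral action or observers. Continuity is used in Proposition 1 to make the sign independent of the perturbation. Hybrid controllers (Mayhew et al., 2011) avoid this step.

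**Remark 4 (Sensor geometry).** The Cauchy–Schwarz and Jensen inequalities give
$$\kappa\ge\frac2\pi\,\mathbb E_u(u^TWu)^{-1/2}\ge\frac2\pi\sqrt{\frac3{\operatorname{tr}W}} ,\tag{13}$$
so balanced sensors minimize $\kappa$ for a given total weight. As the reference vectors become collinear, $\kappa\ge1/(\pi\sqrt{w_3})$ diverges. The leading coefficient of $L_{\rm ax}$ stays bounded, because $w_2\ge\frac12\sum_ik_i$. Chart (b) achieves this by placing the repelling thrust direction on the least observable rotation axis, which need not point straight down.

## 6 Numerical example

The simulations of Espíndola and Tang (2025) use $r_1=e_z$, $r_2=[1,1,1]^T/\sqrt3$, a unit $r_3$ orthogonal to both, and $k_i=0.1$. Then $w_{1,3}=0.1(2\pm1/\sqrt3)$ and $w_2=0.2$, and (13) gives $\kappa\ge2\sqrt5/\pi$. The table takes $\bar\tau=0$, so by Remark 3 no gain limit is needed.

| Bound on the r.m.s. error of the three vectors | Sufficient $\bar f/f_{\max}$ | Proved lower bound on $L_{\rm att}$ | Leading term of $L_{\rm ax}$ |
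|---|---|---|---|
| 0.02 | 0.030 | 1.5% | 0.013% |
| 0.10 | 0.146 | 7.2% | 0.33% |

The last column evaluates an asymptotic formula and is not a certified bound at these noise levels.

## 7 Conclusion

Under bounded perturbations that include a proportional force disturbance, continuous gain-limited feedback must exclude a set of initial attitudes of positive measure. The least such measure was found exactly for balanced sensors, where heavily damped alignment feedback approaches it, and to leading order for arbitrary sensors. Holding a fixed position with free heading reduces the loss from order $\delta$ to order $\delta^2$.

The matching controllers are slow and need a calibrated gyro. Those based on charts (a) and (b) also project the measurements onto $SO(3)$. The exact loss for unbalanced sensors at finite $\delta$ remains open, as do a matching free-heading design for moving references and a single controller that attains both losses.

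## Appendix: Proof of Lemma 4

Let $\sigma=\operatorname{dist}(Q,\mathcal W\cup\mathcal T)$. All estimates are uniform in $n_c$, since $\|n_c-\xi\|\ge\sqrt2-1$.

*Size of $p$ and $G$.* In chart (a),
$$\|p\|=\frac{2\cot(\theta/2)}{\|W^{-1/2}u\|},\qquad u^T\nabla B=\frac1{\sin\theta}.$$
In chart (b), write $n_Q=Qe_z$. The map $\Sigma$ is conformal with factor $\asymp\|n_Q-n_c\|^{-2}$, and
$$\|\Sigma(n_Q)-\Sigma(\xi)\|\asymp\frac{\|n_Q-\xi\|}{\|n_Q-n_c\|}.$$
These facts give (i) and a lower bound of order $1/\sigma$ on $\|\nabla B\|$.

In both charts $B$ is a linear combination of logarithms of norms of smooth maps, each of norm at least a constant times $\sigma$. The maps are $2q_0$ and $W^{-1/2}\vec q$ in chart (a), and $n_Q-n_c$ and $\|n_Q-n_c\|^2p$ in chart (b). Therefore
$$\|G\|\asymp1/\sigma,\qquad\|\partial B\|=O(1/\sigma),\qquad\|\partial G\|=O(1/\sigma^2).\tag{14}$$

*Item (iii).* On the band, $\sigma$ is at least a constant times $\delta$. Also $\varphi\ge(1+\epsilon)\delta$ there, because $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$. Since $G^T\Phi=\varphi\|G\|$ and $\bar\eta\asymp\delta$, (14) gives (10).

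*Behavior on the wall.* Let $Q\in\mathcal W$ and $\dot Q=\zeta^\wedge Q$. Then
$$\dot p=-\frac{\vec q^{\,T}\zeta}{\|W^{-1/2}\vec q\|}\quad\text{in (a)},\qquad\dot p=W^{1/2}(I_3-\xi\xi^T)\zeta\quad\text{in (b)}.\tag{15}$$
In both cases $\|\dot p\|\le\|W^{1/2}\zeta\|$. So on the wall, $dp$ has norm at most one in the sensor metric.

Near the wall $G=-\Theta p/\|p\|^2$, where $\Theta=\Gamma^{-1}(dp)^T$ is smooth and $dp$ acts on body velocities. On the wall, $\Theta$ is a positive multiple of an isometric embedding. In chart (a) this is because it is a nonzero column. In chart (b) it equals $\sqrt{w_3}\,Q^T$ restricted to $\xi^\perp$, which is the reason for the choice of $\Gamma$.

*Item (ii).* The function $\Phi$ is continuous and piecewise smooth. Its differential in the sensor metric is estimated in three regions.

1. Where $\|p\|\ge1$, one has $\sigma\asymp1/\|p\|$. Both $\varphi(r)$ and $r|\varphi'(r)|$ are at most $1/(Nr)$ there. So (14) gives $\|d\Phi\|=O(1/N)$. Fix $N$ so that this is at most $\frac12$.
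2. Where $\sqrt\delta\le\|p\|\le1$, one has $\varphi=2\delta$, and $\|d\Phi\|=O(\delta/\sigma)=O(\sqrt\delta)$.
3. Where $\|p\|\le\sqrt\delta$, write $\Phi=-\varphi(\|p\|)\,\Theta p/\|\Theta p\|$. Its derivative in $\Theta$ is $O(\delta)$. If $\Theta$ is a multiple of an isometry, its derivative in $p$ has norm at most $\max\{|\varphi'(r)|,\varphi(r)/r\}\le1-\epsilon$, where $r=\|p\|$. In this region $\Theta$ is within $O(\sqrt\delta)$ of such a map, and $\|dp\|\le1+O(\sqrt\delta)$. Hence $\|d\Phi\|\le1-\epsilon+O(\sqrt\delta)$.

The term $(\Gamma-I_3)\Pi(\eta)$ and its derivative in $Q$ are $O(\delta)$, uniformly in $\eta$. So the right side $F_0(Q,\eta)$ of (9) is $O(\delta)$, with Lipschitz constant at most $1-\epsilon+O(\sqrt\delta)$ in the sensor metric.

Let $\mathcal M=Y(SO(3))$, and let $Y(\hat Q(y))$ be the point of $\mathcal M$ nearest to $y$. Within distance $\sqrt\delta$ of this compact submanifold, the projection is smooth and its derivative has norm at most $1+O(\sqrt\delta)$. Define
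$$F(y,\eta)=\Big(1-\frac{\operatorname{dist}(y,\mathcal M)}{\sqrt\delta}\Big)F_0(\hat Q(y),\eta)$$
in that neighborhood, and $F=0$ outside it. The cutoff adds $O(\sqrt\delta)$ to the Lipschitz constant in $y$. That constant is thus at most $1-\epsilon+O(\sqrt\delta)\le1$ for small $\delta$. The function is also Lipschitz in $\eta$. It is Lipschitz in $n_c$ by (14), because $\varphi=O(\sigma)$ and $r|\varphi'|\le\varphi$.

*Item (iv).* In chart (a), $\|p\|<r$ implies $\pi-\theta<r\|W^{-1/2}u\|$. The density of $\theta$ is at most $2/\pi$, so this event has probability at most $\kappa r$.

In chart (b), $Qe_z$ is uniform on $\mathcal S^2$. As a function of $Qe_z$, the map $p$ is a diffeomorphism from $\mathcal S^2\setminus\{n_c\}$ onto $\xi^\perp$, with Jacobian $\sqrt{w_1w_2}$ at $\xi$ by (15). So the region $\|p\|<r$ has area $(1+O(r))\pi r^2/\sqrt{w_1w_2}$. Dividing by $4\pi$ completes the proof. ∎
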